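\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\INF}{\mathit{INF}_F}
\newcommand{\stitle}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Approximation Guarantee for\\
Misinformation Mitigation under Temporal Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simpson, Hashemi and Lakshmanan approach time-sensitive misinformation mitigation through two submodular bounding functions. Their main theorem says that a reverse sampling algorithm, \emph{NAMM}, maximizes either function within a factor $1-1/e-\epsilon$ with probability at least $1-\delta$. We give a short, self-contained proof that leaves every constant of the algorithm unchanged. It rests on two observations. First, a poor seed set can be compared with the optimum sample by sample, so one tail bound settles the sample size. Second, the estimated spread of the misinformation cancels from the approximation ratio, so its error need not be tracked. It follows that the estimate can be removed from the algorithm. We also show that the forward sampling routine proposed for \emph{NAMM} does not produce the distribution that the theorem concerns, and we supply a reweighting that restores the guarantee.
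\end{abstract}

\section{Introduction}

A platform that detects a false story can respond by recruiting $k$ users to spread a correction. Corrections tend to travel slowly, and they lose value when they arrive late. Simpson, Hashemi and Lakshmanan~\cite{SHL} model both effects. Their objective is not submodular, so they optimize two bounding functions, $\underline\mu$ and $\overline\mu$, in its place. Their algorithm \emph{NAMM} picks seeds greedily on one random sample and tests them on another. It doubles both samples until the test succeeds or a budget runs out. The question is: \emph{why are the returned seeds good for the function that was sampled?}

The main theorem of~\cite{SHL} (Theorem~3 there) states that the output is a $(1-1/e-\epsilon)$-approximation with probability at least $1-\delta$. Its proof adapts the analyses of \emph{IMM}~\cite{IMM} and \emph{OPIM}~\cite{OPIM}, and passes through eleven lemmas, a variance bound and an intermediate theorem. Much of the effort has two sources. The optimum and the poor seed sets are treated separately, so both $\epsilon$ and $\delta$ must be split and two sample thresholds balanced. In addition, coverage is scaled by an estimate of the misinformation's spread, and the error of that estimate is carried through every inequality.

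\stitle{Novelty.} Both steps can be omitted. Greedy returns a set $S$ only if the sampled value of $S$, minus $1-1/e$ times that of the optimum, is nonnegative. For a poor $S$, this difference is a single sum of independent terms with negative mean. Bernstein's inequality applies to it directly, with nothing to split or balance. As for the estimate, it multiplies the expected coverage of all seed sets by the same number, and the test concerns only a ratio. What remains is two textbook facts, which we prove for completeness, and two short lemmas.

Our contributions are the following. (1)~We treat both bounding functions as sums of maxima, which removes all case analysis of the propagation model (\S\ref{sec:bound}, \S\ref{sec:is}). (2)~We prove the theorem with its original constants, and show that it holds even when the estimate is inaccurate (\S\ref{sec:main}). (3)~Two definitions in~\cite{SHL}, the overlap indicator and the sampling distribution, can each be read in two ways. We use the readings that the lemmas of~\cite{SHL} require, and show by example that the others fail (\S\ref{sec:gen}). These examples are not part of the proof.

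\section{Preliminaries}

Let $G=(V,E)$ be a directed graph on $n$ nodes. A fake campaign $F$ starts from a given set $S_F$. A mitigating campaign $M$ starts from a \emph{seed set} $S\subseteq V\setminus S_F$ of size at most $k$, where $1\le k\le|V\setminus S_F|$. Throughout,
\[
c=1-1/e .
\]

\stitle{Possible Worlds.} In the Temporal Competitive Independent Cascade model of~\cite{SHL}, a random \emph{possible world} $X$ fixes the live edges, the time each campaign needs to cross each edge, and each node's reaction window $\tau_v$ and tie-breaking order. Given $X$ and $S$, propagation is deterministic. Let $t_v^F$ and $t_v^M$ be the times at which the campaigns first reach $v$. A campaign reaches its own seeds at time $0$, and the time is $\infty$ if it never arrives. Let $R_F^X$ be the set of nodes outside $S_F$ that $F$ reaches when unopposed, and let $\INF=\E|R_F^X|$. We assume $\INF>0$, since otherwise there is nothing to mitigate.

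\stitle{Mitigation Reward.} The reward $\rho_X(v,S)$ is $0$ if $v\notin R_F^X$ or $t_v^M=\infty$. Otherwise it is $2$ if $t_v^M<t_v^F-\tau_v$, it is $1$ if $|t_v^M-t_v^F|\le\tau_v$, and it is $0$ if $M$ arrives later still.

\section{Bounding the Mitigation Objective}\label{sec:bound}

Both bounding functions credit a node $v$ with the best weight $w_X(v,u)$ offered by a single seed $u$.

\stitle{Lower Bound.} For $\underline\mu$, the weight is $w_X(v,u)=\rho_X(v,\{u\})$.

\stitle{Upper Bound.} Obtain $X'$ from $X$ by letting $M$ cross in one step every edge touched by $F$. For $\overline\mu$, the weight is $\rho_{X'}(v,\{u\})$, with a $1$ raised to $2$ in case of \emph{overlap}, that is, when a live path from $u$ to $v$ shares an edge with a live path from $S_F$ to $v$. Overlap is evaluated seed by seed, as in~\cite[proof of Lemma~5, and \S6]{SHL}.

\medskip
Thus either function has the form
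\begin{equation}\label{eq:form}
\sigma(S)=\E\sum_{v\in V}\max_{u\in S}w_X(v,u),
\qquad 0\le w_X\le2,\qquad w_X(v,\cdot)=0\ \text{ for }v\notin R_F^X,
\end{equation}
where an empty maximum is $0$. Fix an optimal seed set $S^o$ and put $\OPT=\sigma(S^o)$.

\stitle{Reverse Delayed Reward Sets.} The \emph{RDR set} of a root $v$ in $X$ is the list of weights $R(u)=w_X(v,u)$. Write $R(S)=\max_{u\in S}R(u)$. For a collection $\R$ of RDR sets, write $\W_\R(S)=\sum_{R\in\R}R(S)$. The \emph{greedy set} of $\R$ is built from $\emptyset$ by adding, $k$ times, a new seed that increases $\W_\R$ the most. Its guarantee is classical~\cite{CFN,NWF}.

\begin{lem}\label{lem:greedy}
The greedy set $S^*$ of $\R$ satisfies $\W_\R(S^*)\ge c\,\W_\R(S^o)$.
\end{lem}

\begin{proof}
Adding $u$ to $S$ increases $R(S)$ by $(R(u)-R(S))_+$, and
$R(S^o)-R(S)\le\sum_{u\in S^o}(R(u)-R(S))_+$.
Summing over $\R$ shows that each greedy step gains at least $1/k$ of the gap $\W_\R(S^o)-\W_\R(S)$. After $k$ steps the gap is at most $(1-1/k)^k\,\W_\R(S^o)\le\W_\R(S^o)/e$.
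\end{proof}

\section{Importance Sampling}\label{sec:is}

\stitle{Unbiased Estimators.} Let $P$ be the distribution of a random world $X$ and an independent uniform root $v\in V$. The importance sampling distribution $Q$ of~\cite[\S4]{SHL} is $P$ conditioned on $v\in R_F^X$. By~\eqref{eq:form}, $\E R(S)=\sigma(S)/n$ under $P$. The conditioning event has probability $\INF/n$, and $R(S)$ vanishes outside it, so $\E R(S)=\sigma(S)/\INF$ under $Q$. In both cases there is a constant $J\in(0,n]$ such that, for all $S$,
\begin{equation}\label{eq:mean}
0\le R(S)\le2\qquad\text{and}\qquad\E R(S)=\sigma(S)/J .
\end{equation}
From now on, RDR sets are drawn independently from any one distribution satisfying~\eqref{eq:mean}.

\stitle{Concentration Bound.} We need only Bernstein's inequality (see~\cite[Chapter~2]{BLM}).

\begin{lem}\label{lem:bern}
Let $T$ be a finite sum of independent variables $D_j\in[-1,1]$ with $\sum_j\E D_j^2\le b$. For every $\lambda>0$,
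\[
\Pr[T\ge\E T+\lambda]\le\exp\Big(-\frac{\lambda^2}{2b+2\lambda/3}\Big).
\]
\end{lem}

\begin{proof}
The case $b=0$ is trivial. Otherwise put $t=\lambda/(b+\lambda/3)<3$ and $q=t^2/(2-2t/3)$, so that $qb=t\lambda/2$. Since $r!\ge2\cdot3^{r-2}$ for $r\ge2$, we have $e^{tx}\le1+tx+qx^2$ on $[-1,1]$. Hence $\E e^{tD_j}\le\exp(t\,\E D_j+q\,\E D_j^2)$. By independence and Markov's inequality, the probability is at most $e^{qb-t\lambda}=e^{-t\lambda/2}$.
\end{proof}

\section{Reverse Sampling Framework}\label{sec:main}

\stitle{The Algorithm.} Let $0<\delta<1$ and $0<\epsilon<c$; the guarantee is vacuous for $\epsilon\ge c$. The parameters of \emph{NAMM} (Algorithm~\ref{alg}) are $\epsilon'=\epsilon/2$, $\Delta=8\delta/9$ and
\begin{gather*}
L=\ln\frac{27}{4\Delta}+\ln\binom nk,\qquad
N_{\max}=\frac{8n(3+\epsilon')\,cL}{3\,\LB\,[\epsilon(1+\epsilon')-2\epsilon'c]^2},\\
N_0=N_{\max}\frac{\epsilon^2\LB}{n},\qquad
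i_{\max}=\Big\lceil\log_2\frac{N_{\max}}{N_0}\Big\rceil,\qquad
a=\ln\frac{3i_{\max}}{\Delta}.
\end{gather*}
Its stopping test uses the functions
\[
g_l(x)=\Big(\sqrt{x+25a/36}-\sqrt a\Big)^2-\frac a{36},\qquad
g_u(x)=\big(\sqrt{x+a}+\sqrt a\big)^2 .
\]

Here $\LB$ is any deterministic number in $(0,\OPT]$. Since $\epsilon^2\LB\le 2c^2n<n$, we have $i_{\max}\ge1$. The choice of $\LB$ in~\cite{SHL} adds up lower bounds on $\Pr[v\in R_F^X]$ over the nodes $v$ of one seed set. It is at most $\OPT$ because $w_X(v,v)\ge1$ for $v\in R_F^X$.

The algorithm begins by estimating $\INF$, using randomness independent of the RDR sets. We keep the standing assumption of~\cite[\S4]{SHL} that the estimate $\hat I$ is at most $n/2$.

\begin{algorithm}[ht]
\caption{\emph{NAMM}~\cite{SHL}}\label{alg}
\begin{algorithmic}[1]
\State compute an $(\epsilon',\delta/9)$-approximation $\hat I$ of $\INF$\label{line:est}
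\For{$i\gets1$ \textbf{to} $i_{\max}$}
\State grow independent collections $\R_1,\R_2$ to $\theta_i=2^{i-1}\lceil N_0\rceil$ RDR sets each
\State $S^*\gets$ the greedy set of $\R_1$; write $\Lambda_h=(\hat I/n)\,\W_{\R_h}$ for $h=1,2$
\State $\sigma^l\gets\dfrac{n\,g_l(\Lambda_2(S^*))}{\theta_i(1+\epsilon')}$,\quad
$\sigma^u\gets\dfrac{n\,g_u(\Lambda_1(S^*)/c)}{\theta_i(1-\epsilon')}$\label{line:test}
\If{$\sigma^l/\sigma^u\ge c-\epsilon$ \textbf{or} $i=i_{\max}$}
\State \textbf{return} $S^*$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Call a seed set $S$ \emph{bad} if $\sigma(S)<(c-\epsilon)\OPT$. The algorithm can stop in two ways, and we give one lemma for each.

\stitle{Exhausting the Budget.} We compare a bad set with the optimum on the same samples.

\begin{lem}\label{lem:pair}
The greedy set of $\theta$ random RDR sets is bad with probability at most
\[
\binom nk\exp\Big(-\frac{\theta\epsilon^2\OPT}{5J}\Big).
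\]
\end{lem}

\begin{proof}
Fix a bad set $S$ of size $k$. For the $j$th RDR set $R_j$, let
\[
A_j=R_j(S)/2,\qquad B_j=R_j(S^o)/2,\qquad D_j=A_j-cB_j .
\]
Put $T=\sum_jD_j$ and $z=\sum_j\E B_j=\theta\,\OPT/(2J)$. Since $A_j,B_j\in[0,1]$, we have $|D_j|\le1$ and $D_j^2\le A_j+c^2B_j$. Since $S$ is bad, \eqref{eq:mean} gives
\[
\E T\le-\epsilon z,\qquad\sum_j\E D_j^2\le(c-\epsilon+c^2)z .
\]
If $S$ is the greedy set, then $T\ge0$ by Lemma~\ref{lem:greedy}. By Lemma~\ref{lem:bern} with $\lambda=\epsilon z$, and because $c+c^2<5/4$,
\[
\Pr[T\ge0]\le\exp\Big(-\frac{\epsilon^2z}{2(c-\epsilon+c^2)+2\epsilon/3}\Big)\le e^{-2\epsilon^2z/5}.
\]
Now sum over the at most $\binom nk$ choices of $S$.
\end{proof}

\stitle{Passing the Test.} The functions $g_l$ and $g_u$ invert tail bounds, as in~\cite{OPIM,SHL}. We use them to bound the mean of $\Lambda_h$ itself, and never convert that mean to the scale of $\sigma$.

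\begin{lem}\label{lem:test}
Fix any $\hat I\in(0,n/2]$ and any size $\theta=|\R_1|=|\R_2|$. With probability at least $1-2e^{-a}$, the greedy set $S^*$ of $\R_1$ satisfies
\begin{equation}\label{eq:cert}
\frac{g_l(\Lambda_2(S^*))}{g_u(\Lambda_1(S^*)/c)}\le\frac{\sigma(S^*)}{\OPT}.
\end{equation}
\end{lem}

\begin{proof}
Let $T$ be a sum of independent variables in $[0,1]$, with mean $z$. Lemma~\ref{lem:bern} applies to $T$ and to $-T$ with $b=z$. It shows that each of the following events has probability at most $e^{-a}$.
\begin{itemize}
\item $g_l(T)>z$. As $\sqrt{T+25a/36}-\sqrt a\ge-\sqrt{a/36}$, this forces $\sqrt{T+25a/36}>\sqrt a+\sqrt{z+a/36}$. Squaring gives $T>z+\lambda$ with $\lambda=a/3+\sqrt{4az+a^2/9}$, and $\lambda^2=a(4z+2\lambda/3)$.
\item $g_u(T)<z$. This forces $z>4a$ and $T<z-\lambda$ with $\lambda=2\sqrt{az}<z$, and $\lambda^2=4az\ge a(2z+2\lambda/3)$.
\end{itemize}
For a fixed $S$, \eqref{eq:mean} shows that $\Lambda_h(S)$ is such a sum. Its mean is $\kappa\sigma(S)$, where $\kappa=\theta\hat I/(nJ)$ does not depend on $S$. Apply the first bound to $\Lambda_2(S^*)$, conditionally on $\R_1$, and the second to $\Lambda_1(S^o)$. Since $g_u$ is increasing, Lemma~\ref{lem:greedy} then gives, with probability at least $1-2e^{-a}$,
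\[
g_l(\Lambda_2(S^*))\le\kappa\,\sigma(S^*),\qquad
g_u(\Lambda_1(S^*)/c)\ge g_u(\Lambda_1(S^o))\ge\kappa\,\OPT .
\]
On dividing, $\kappa$ cancels.
\end{proof}

\stitle{Putting It Together.} We can now prove~\cite[Theorem~3]{SHL}.

\begin{thm}\label{thm:main}
For $\sigma=\underline\mu$ and for $\sigma=\overline\mu$, Algorithm~\ref{alg} returns a set $S^*$ with $\sigma(S^*)\ge(1-1/e-\epsilon)\OPT$ with probability at least $1-\delta$. This holds conditionally on every value $\hat I\in(0,n/2]$, accurate or not.
\end{thm}

\begin{proof}
Fix $\hat I$ and draw all RDR sets in advance. Each round $i$ is then defined, with deterministic sample size $\theta_i$, whether or not the algorithm reaches it.

If the test succeeds, the left side of~\eqref{eq:cert} equals $\frac{1+\epsilon'}{1-\epsilon'}\cdot\frac{\sigma^l}{\sigma^u}\ge c-\epsilon$. By Lemma~\ref{lem:test}, the probability that a bad set passes the test in some round is at most $2i_{\max}e^{-a}=2\Delta/3$.

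The bracket in $N_{\max}$ equals $\epsilon(1/e+\epsilon/2)<0.7\epsilon$, so its square is below $\epsilon^2/2$. As $16c>10$,
\begin{equation}\label{eq:budget}
N_{\max}\ge\frac{10\,nL}{\epsilon^2\LB},\qquad\text{and so}\qquad
\theta_{i_{\max}}\ge\frac{N_{\max}}2\ge\frac{5JL}{\epsilon^2\OPT}.
\end{equation}
By Lemma~\ref{lem:pair}, the greedy set of the last round is bad with probability at most $\binom nke^{-L}=4\Delta/27$. The two probabilities sum to less than $\delta$.
\end{proof}

The argument in~\cite{SHL} takes the last round to have at least $N_{\max}$ samples. The algorithm doubles only $i_{\max}-1$ times, which guarantees $N_{\max}/2$, and that is what we used.

\begin{cor}
Replace line~\ref{line:est} by $\hat I\gets n/2$ and delete the factors $1\pm\epsilon'$ in line~\ref{line:test}. The guarantee then holds with no estimate of $\INF$ and no restriction on its size.
\end{cor}

\begin{proof}
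Now $\sigma^l/\sigma^u$ is exactly the left side of~\eqref{eq:cert}, and the same proof applies.
\end{proof}

\section{RDR Set Generation}\label{sec:gen}

We now explain why the definitions in \S\ref{sec:bound} and \S\ref{sec:is} must be read as we have read them. In both examples $S_F=\{f\}$, every edge takes one step to cross, and all windows have length $0$.

\stitle{Evaluating Overlap.} In~\cite[\S3]{SHL}, overlap is first phrased in terms of paths from the whole seed set. An RDR set, which stores one weight per seed, cannot represent that version. Nor is that version submodular.

\begin{example}
Take the live paths $f\to p\to v$, $u\to u'\to v$ and $y\to y'\to p$. The seed $u$ ties with $F$ at $v$ and has no overlap. The seed $y$ arrives too late to earn anything, but overlaps on the edge $(p,v)$. If the seeds shared one overlap indicator, then $\{u\}$, $\{y\}$ and $\{u,y\}$ would have values $1$, $0$ and $2$.
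\end{example}

\stitle{Choosing the Root.} Phase~I of~\cite[\S6.1]{SHL} draws a world $X$ and then a uniform root in $R_F^X$. Under $Q$ the root is also uniform in $R_F^X$, but worlds are weighted in proportion to $|R_F^X|$. Without this weighting, both~\eqref{eq:mean} and the approximation guarantee can fail.

\begin{example}
Let $(f,x)$ have probability $1$, let $(f,y)$ have probability $1/4$, and let $y$ have edges of probability $1$ to $19$ leaves. Then $n=22$ and $\INF=6$. For both bounding functions, $\sigma(\{x\})=2$ and $\sigma(\{y\})=10$. Take $k=1$ and $\epsilon=\delta=0.1$.

Phase~I picks the root $x$ with probability above $3/4$. Such an RDR set gives weight $2$ to $x$ and $0$ to every other seed, so greedy selects $x$ whenever more than half of the roots are $x$. By Lemma~\ref{lem:bern} with $b=\lambda=\theta_i/4$, the other roots make up half or more of $\R_1$ with probability at most $e^{-3\theta_i/32}$. By~\eqref{eq:budget}, $N_0\ge10L>70$, so these probabilities sum to less than $0.01$. Hence the output is $\{x\}$ with probability above $0.99$, and its ratio is only $1/5$.
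\end{example}

To repair the routine, multiply all weights of the sampled RDR set by $|R_F^X|/n$, and use zero weights when $R_F^X$ is empty. Given $X$, the mean of $R(S)$ becomes $\frac1n\sum_v\max_{u\in S}w_X(v,u)$. Thus~\eqref{eq:mean} holds with $J=n$, and Theorem~\ref{thm:main} applies. No further traversal is needed, since Phase~I has already found $R_F^X$.

\section{Related Work}

\stitle{Influence Maximization.} Reverse sampling is due to Borgs et al.~\cite{BBCL}. The usual proofs of a sufficient sample size take one of two routes. \emph{IMM}~\cite{IMM} controls the optimum and the bad sets separately and balances the two bounds. \emph{TIM}~\cite{TIM} estimates all seed sets to a uniform accuracy, and Zhang~\cite[Theorem~3.7]{Zhang} gives a recent concise version of that argument. Zhang's constant for samples in $[0,1]$ is $27$, against $5/2$ in Lemma~\ref{lem:pair}. The constant matters here because the budget of \emph{NAMM} is prescribed. The two independent collections, the confidence bounds and the union bound over doubling rounds come from \emph{OPIM}~\cite{OPIM}, and we retain that outline. Fixing the sample sizes in advance avoids the stopping-time issue that W.~Chen~\cite{WChen} found in the analysis of \emph{IMM}.

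\stitle{Misinformation Mitigation.} The model, the bounding functions, the algorithm and the statement of the guarantee belong to Simpson et al.~\cite{SHL}. We know of no other proof of their theorem. For the related problem of node blocking, X.~Chen~\cite{XChen} maximizes bounding functions by invoking the \emph{OPIM} analysis, and J.~Chen and Wang~\cite{CW} derive confidence bounds for an independent validation sample. Both work with a known normalizing constant. Tong and Du~\cite{TD} sample backwards from every node reached in a forward simulation. The reweighting in \S\ref{sec:gen} is a one-root version of their estimator.

\stitle{Stochastic Optimization.} Applying a large deviation bound to the difference between a suboptimal and an optimal solution is a standard device in sample average approximation; see Kleywegt, Shapiro and Homem-de-Mello~\cite{KSH}. Lemma~\ref{lem:pair} adapts it by placing the greedy factor inside the difference and bounding the second moment in terms of $\OPT$.

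\section{Conclusion and Future Work}

The guarantee of \emph{NAMM} follows from the greedy bound and three applications of Bernstein's inequality. The propagation model enters only through~\eqref{eq:mean} and the number $\LB$, so the proof covers any rewards of the form~\eqref{eq:form}. It also shows that the spread of the misinformation need not be estimated. How much time is saved in practice by dropping the estimate is a question for experiments.

\end{document}
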